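# A Global Regularized Newton Method: Superlinear Convergence in Value for Convex Finite Maxima of $C^\infty$ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Polyak's regularized Newton method converges for every convex function on $\mathbf R^n$ with a nonempty bounded optimal set. Its rate is quadratic if, near the solution, the function is strongly convex with a Lipschitz Hessian. We construct a parameter-free method that keeps both properties and adds a third. If near the optimal set the function is $C^\infty$, or a maximum of finitely many $C^\infty$ functions, then the error in value decreases faster than every geometric progression. No strong convexity, error bound, growth condition or uniqueness of the solution is needed. The rate is measured in oracle calls, in fixed dimension and exact arithmetic. We also prove that no method can guarantee a prescribed superlinear rate on $C^\infty$ convex functions, and that no finite order of smoothness suffices for superlinear convergence.

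## 1. Introduction.

Let $f:\mathbf R^n\to\mathbf R$ be convex, with minimal value $f^*$ and a nonempty bounded optimal set $X^*$. In [15], R. Polyak studied the regularized Newton method (rnm)

$$\hat x=x-\big(\nabla^2f(x)+\|\nabla f(x)\|I\big)^{-1}\nabla f(x)\tag{1}$$

and combined it with subgradient steps. His main result, [15, Theorem 5], gives convergence from any starting point with an asymptotic quadratic rate. The rate requires that on a ball around the solution $x^*$

$$\mu I\preceq\nabla^2f(x)\preceq MI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad \mu>0.\tag{2}$$

The global theory has since advanced considerably. Gradient regularization gives the rate $O(k^{-2})$ when the Hessian is Lipschitz [7, 13], and it adapts to Hölder smoothness [6]. Accelerated versions appear in [1, 5]. These bounds do not depend on the dimension, but without a growth condition they are sublinear.

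The local theory has weakened (2). Strong convexity can be replaced by a local error bound [12] or a Hölderian error bound [10]. For nonsmooth functions, Lewis and Wylie [11] obtain quadratic convergence on finite maxima under strong second-order conditions. Charisopoulos and Davis [4] obtain superlinear convergence on sharp semismooth functions with known optimal value. The closest work is that of Gebken and Ulbrich [8], whose higher-order cutting-plane models give superlinear convergence under growth of a finite order.

Each of these superlinear rates needs a lower bound on the growth of $f$ away from $X^*$. Without such a bound, the best guarantee known to us is the linear rate of cutting-plane methods [9, 14], even for $C^\infty$ functions.

We show that superlinear convergence in value needs no growth condition. Our method makes at most two oracle calls per iteration, and its iterates $x^k$ have three properties (Theorem 3).

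1. For every convex $f$ with nonempty bounded $X^*$, the values converge linearly.
2. If $f$ is a finite maximum of $C^\infty$ functions near $X^*$, then $(f(x^k)-f^*)^{1/k}\to0$.
3. Under (2), the method eventually coincides with (1) and converges quadratically.

The second property is the new one. It allows kinks, a continuum of solutions, and directions in which all derivatives vanish. The individual pieces need not be convex and are not accessible to the method. Theorem 4 shows that neither the rate nor the order of smoothness can be improved.

The main idea is as follows. A polynomial model on a tiny ball yields a cut with a positive margin. Such a cut remains valid for the projection of a solution onto a nearby affine subspace, so the ellipsoid method can discard a direction long before that direction is resolved to the final accuracy. The cuts become more expensive as the dimension falls, but we arrange that far fewer of them are needed.

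Several ingredients are borrowed. Minimization over a small ball as a primitive appears in [3], and maxima of Taylor models in [8]. Recovery of a polynomial from mixed data goes back to [2]. Passing to a hyperplane when an ellipsoid becomes flat is classical [9]. The lower bound adapts the nested-interval arguments of [14, 16].

We count only oracle calls. The constants grow very rapidly with $n$, so the result does not replace the dimension-free bounds cited above.

Section 2 constructs the local model and the cut, and Section 3 reduces the dimension. Section 4 contains the global method and the main theorem. The lower bounds are proved in Section 5.

## 2. Local model of a convex function at the point.

We write $(\cdot,\cdot)$ for the Euclidean inner product and $S(x,\rho)$ for the closed ball. An oracle call at $x$ returns $f(x)$, an arbitrary subgradient $g(x)$, and the Hessian if it exists. If a call returns $g(x)=0$, then $x$ is optimal and all computation stops. The *record point* is the best point evaluated so far, and $\bar f$ denotes its value.

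**Definition.** Let $m\ge1$ and $1\le p\le\infty$. We write $f\in\mathcal M(m,p)$ if every point of $X^*$ has a neighborhood on which $f$ is the maximum of at most $m$ functions of class $C^p$.

The case $m=1$ is ordinary smoothness near $X^*$. In Sections 2–4, $C$ denotes constants that may depend on $f$, $n$, $m$, $p$ and the starting point. They never depend on the current point, radius, accuracy or iteration.

Let $f\in\mathcal M(m,p+1)$ with $1\le p<\infty$. Cover the compact set $X^*$ by finitely many open balls such that a representation as a maximum holds near each closed concentric ball of triple radius. Let $r_0\le1$ be a positive number not exceeding any of the radii. Whenever $\operatorname{dist}(x,X^*)\le r_0$, we then have

$$f=\max_{1\le i\le m}f_i\quad\text{on }S(x,r_0),\tag{3}$$

where the derivatives of the $f_i$ up to order $p+1$ are bounded uniformly in $x$. Pieces may be repeated. A piece $f_i$ is *active* at $z$ if $f_i(z)=f(z)$.

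Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, and let $D=\binom{n+p}{n}$ be its dimension. Fix a set $Z$ of $m^2D$ points in the unit ball such that interpolation in $\mathcal P_p$ is uniquely solvable on any $D$ of them. Almost every set has this property, because each interpolation determinant is a nonzero polynomial in the points.

Given $y$ and $0<\rho<1$, put $\eta=\rho^{p+1}$ and evaluate $f$ on $y+\eta Z$. Among all $P\in\mathcal P_p$ and all subsets $Z'\subset Z$ of $mD$ points, choose a pair that minimizes

$$\max_{z\in Z'}|P(y+\eta z)-f(y+\eta z)|.\tag{4}$$

We call this $P$ the *fit at $y$*.

**Lemma 1.** *Let $f\in\mathcal M(m,p+1)$, $\operatorname{dist}(x,X^*)\le r_0$, $0<\rho\le r_0/3$ and $y\in S(x,2\rho)$. If $P$ is the fit at $y$, then some piece $f_i$ in (3) satisfies*

$$|P-f_i|\le C\rho^{p+1}\ \text{ on }S(x,2\rho),\qquad f(y)\le f_i(y)+C\rho^{p+1}.\tag{5}$$

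[Proof]: All sample points lie in $S(x,r_0)$. Let $T_i$ be the Taylor polynomial of degree $p$ of $f_i$ at $y$. Then $|f_i(u)-T_i(u)|\le C\|u-y\|^{p+1}$ on $S(x,r_0)$.

Some piece is active at $mD$ of the $m^2D$ sample points. Its Taylor polynomial shows that the minimum of (4) is at most $C\eta^{p+1}$.

Now consider the chosen subset $Z'$. Some piece $f_i$ is active at $D$ of the corresponding $mD$ sample points. The polynomial $Q(z)=(P-T_i)(y+\eta z)$ is therefore bounded by $C\eta^{p+1}$ at $D$ points of $Z$. There are finitely many such subsets of $Z$, and each determines a polynomial uniquely. Hence the coefficients of $Q$ are bounded by $C\eta^{p+1}$.

Since $S(x,2\rho)\subset S(y,4\rho)$ and $\eta\le\rho$, on $S(x,2\rho)$ we have

$$|P-T_i|\le C\eta^{p+1}(4\rho/\eta)^p\le C\rho^{p+1}.$$

Together with the Taylor estimate, this gives the first inequality in (5). The second holds because $f_i$ is active within distance $\eta=\rho^{p+1}$ of $y$, and both $f$ and $f_i$ are Lipschitz on $S(x,r_0)$. □

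**Ball Step** (center $x$, radius parameter $\rho$, degree $p$, number of pieces $m$)

**Initialization:** Set $y_0:=x$.

**step 1:** For $j=0,\dots,m-1$, compute the fit $P_j$ at $y_j$ and choose
$$y_{j+1}\in\operatorname{Argmin}\Big\{\max_{0\le l\le j}P_l(y)\ \Big|\ y\in S(x,2\rho)\Big\}.$$

**step 2:** Evaluate $f$ at $y_0,\dots,y_m$ and output the best of these points.

The ball step is defined for every convex $f$. It makes at most $m^3D+m+1\le3m^3D$ oracle calls, a number independent of $\rho$.

**Theorem 1.** *Let $f\in\mathcal M(m,p+1)$, $\operatorname{dist}(x,X^*)\le r_0$ and $0<\rho\le r_0/3$. The output $y$ of the ball step has the following properties.*

1. *$f(y)\le\min_{S(x,2\rho)}f+C\rho^{p+1}$.*
2. *Either $f(y)-f^*\le C\rho^{p-1}$, or*
$$(y-x,\,x^*-x)>\rho\|y-x\|\qquad\text{for all }x^*\in X^*.\tag{6}$$

[Proof]: 1. Put $B=S(x,2\rho)$, and let $\xi=C\rho^{p+1}$ be the bound in (5). For $j<m$, let $i_j$ be the index that Lemma 1 assigns to $P_j$. Let $i_m$ be an index active at $y_m$. Each $P_j$ satisfies $P_j\le f_{i_j}+\xi\le f+\xi$ on $B$.

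Two of the $m+1$ indices coincide, say $i_j=i_l=i$ with $j<l$. By (5) and the choice of $y_l$,

$$f(y_l)\le f_i(y_l)+\xi\le P_j(y_l)+2\xi\le\min_B\max_{h<l}P_h+2\xi\le\min_Bf+3\xi.$$

The output is at least as good as $y_l$.

2. Put $\Gamma=\operatorname{diam}X^*+2r_0$ and $\tau=4\rho^2/\Gamma^2<1/2$. Suppose that

$$f(y)-f^*>3\xi/\tau,$$

where the right side has the form $C\rho^{p-1}$. Take $x^*\in X^*$, so that $\|x^*-y\|\le\Gamma$, and let $z=y+\tau(x^*-y)$. Convexity and part 1 give

$$f(z)\le f(y)-\tau(f(y)-f^*)<f(y)-3\xi\le\min_Bf.$$

Thus $z\notin B$. With $a=y-x$, this implies

$$\|a\|^2+2\tau(a,x^*-y)+\tau^2\Gamma^2>4\rho^2.$$

Using $\|a\|\le2\rho$ and $2\tau<1$, we obtain

$$(a,x^*-y)>\frac{4\rho^2-\|a\|^2}{2\tau}-\frac{\tau\Gamma^2}{2}\ge2\rho^2-\|a\|^2.$$

Hence $(a,x^*-x)>2\rho^2\ge\rho\|a\|$. □

Inequality (6) says that the cut through $x$ keeps the whole ball $S(x^*,\rho)$. We exploit this margin next.

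## 3. Reduction of the dimension.

We use the following standard fact [9]. Let $E$ be an ellipsoid in an affine space of dimension $d$, with $1\le d\le n$, and cut it by a hyperplane through its center. The smallest ellipsoid $E'$ containing a given half satisfies

$$\operatorname{vol}_dE'\le e^{-1/(4n)}\operatorname{vol}_dE.\tag{7}$$

For an integer $m\ge1$, put $c_n=1$. For $d=n-1,\dots,0$ define

$$p_d=8n^3m^3c_{d+1},\qquad c_d=1+3m^3\binom{n+p_d+1}{n}.\tag{8}$$

Then $p_0>p_1>\dots>p_{n-1}$. Set $p(m)=p_0+2$. For fixed $n$, this is a polynomial in $m$.

Given $b>0$ and $R\ge1$, define

$$\rho_n=0,\qquad \rho_d=e^{-b/p_d}\ \ (0\le d<n),\qquad N_d=\big\lceil4n^2\ln(2R/\rho_{d-1})\big\rceil\ \ (1\le d\le n).\tag{9}$$

In dimension $d$, the procedure below makes $N_d$ cuts, each costing at most $c_d$ calls. The choice (8) makes every product $c_dN_d$ a small fraction of $b$ when $b$ is large compared with $\ln R$.

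**Reduction Procedure** $\mathcal R(m,b,R)$

**Initialization:** Set $d:=n$ and $A_n:=\mathbf R^n$. Let $x^0$ be the starting point.

**step 1:** Let $E$ be the ball of radius $R$ in the affine subspace $A_d$, centered at the projection of $x^0$ onto $A_d$.

**step 2:** Repeat the following $N_d$ times.

- Call the oracle at the center $x$ of $E$.
- If $f(x)\ge\bar f+\sqrt{\rho_d}$, set $a:=-g(x)$. Otherwise perform the ball step with parameters $x,\rho_d,p_d+1,m$, and set $a:=y-x$, where $y$ is its output.
- If $a$ is orthogonal to $A_d$, end the procedure. Otherwise replace $E$ by the smallest ellipsoid in $A_d$ containing $\{u\in E:(a,u-x)\ge0\}$.

**step 3:** Let $A_{d-1}$ be the hyperplane of $A_d$ that passes through the center of $E$ and is orthogonal to a shortest axis of $E$. Set $d:=d-1$. If $d\ge1$, go to step 1.

**step 4:** Perform the ball step at the single point of $A_0$, with parameters $\rho_0,p_0+1,m$.

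For $d=n$ the test in step 2 always holds, so no ball step is made. The record may also be improved from outside while the procedure runs. The proof below allows this.

**Theorem 2.** *The procedure $\mathcal R(m,b,R)$ makes at most*

$$\frac{b}{2m^3}+C(1+\ln R)\tag{10}$$

*oracle calls. If $f\in\mathcal M(m,p(m))$, then there are $\delta>0$ and $b_0$ with the following property. Whenever $b\ge b_0$, the ball $S(x^0,R)$ meets $X^*$, and the initial record satisfies $\bar f\le f^*+\delta$, the final record satisfies*

$$\bar f-f^*\le Ce^{-b}.\tag{11}$$

[Proof]: By (8) and (9),

$$c_dN_d\le\frac{4n^2c_d\,b}{p_{d-1}}+c_d(4n^2\ln2R+1)=\frac{b}{2nm^3}+c_d(4n^2\ln2R+1).$$

Summing over $d$ and adding at most $c_0$ calls for step 4 gives (10).

Now let $f\in\mathcal M(m,p(m))$. Theorem 1 applies to all degrees $p_d+1$ with one value of $r_0$. Since $X^*$ is bounded, there is $\delta>0$ such that $f(x)\le f^*+2\delta$ implies $\operatorname{dist}(x,X^*)\le r_0$. Let $\Lambda$ be a Lipschitz constant of $f$ on the $r_0$-neighborhood of $X^*$. Choose $b_0$ so that, for $b\ge b_0$ and all $d$ for which the terms are defined,

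$$\rho_d\le r_0/3,\qquad\sqrt{\rho_d}\le\delta,\qquad\Lambda\rho_d\le\sqrt{\rho_d},\qquad\rho_d\le\rho_{d-1}/2.$$

The last condition can be met because $p_{d-1}>p_d$.

For a ball step in dimension $d<n$, the first alternative in part 2 of Theorem 1 reads

$$f(y)-f^*\le C\rho_d^{p_d}=Ce^{-b}.$$

If this ever occurs, or if the record ever equals $f^*$, then (11) holds. Assume that neither happens. Fix $x^*\in X^*\cap S(x^0,R)$. We prove by downward induction that

$$\operatorname{dist}(x^*,A_d)\le\rho_d.\tag{12}$$

This is trivial for $d=n$. Suppose it holds for some $d\ge1$.

We first show that every vector $a$ in step 2 satisfies

$$(a,x^*-x)>\rho_d\|a\|.\tag{13}$$

If $a=-g(x)$, put $z=x^*+\rho_dg(x)/\|g(x)\|$. Then

$$f(z)\le f^*+\Lambda\rho_d<\bar f+\sqrt{\rho_d}\le f(x).$$

Hence $(g(x),z-x)<0$, which is (13). In the other case $f(x)<\bar f+\sqrt{\rho_d}\le f^*+2\delta$. Theorem 1 then applies at $x$, and (13) is (6).

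Let $u^*$ be the projection of $x^*$ onto $A_d$. From (12) and (13),

$$(a,u^*-x)\ge(a,x^*-x)-\rho_d\|a\|>0.$$

In particular $a$ is not orthogonal to $A_d$, and the cut keeps $u^*$. The initial ball in step 1 contains $u^*$, because projection does not increase distances. Therefore the final ellipsoid contains $u^*$.

By (7), the product of its $d$ semiaxes is at most $R^de^{-N_d/(4n)}$. Its shortest semiaxis is thus at most $Re^{-N_d/(4n^2)}\le\rho_{d-1}/2$. Consequently,

$$\operatorname{dist}(x^*,A_{d-1})\le\rho_d+\rho_{d-1}/2\le\rho_{d-1},$$

which completes the induction.

For $d=0$, (12) says that the center of the last ball step is within $\rho_0$ of $x^*$. Part 1 of Theorem 1 gives $f(y)-f^*\le C\rho_0^{p_0+2}\le Ce^{-b}$. □

## 4. Global Regularized Newton method.

The number of pieces, their smoothness and the distance to $X^*$ are unknown. We therefore distribute the oracle calls among all values of $m$, using an *auxiliary process* with stages $s=1,2,\dots$. Stage $s$ has two parts.

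(a) Make $2^s$ steps of the ordinary ellipsoid method, starting from $S(x^0,s)$. At the center $x$, a step keeps the half on which $(g(x),u-x)\le0$.

(b) For $m=1,\dots,s$, run $\mathcal R(m,m2^s,s)$, and abandon it if it needs more than $2^s/m^2$ calls.

Stage $s$ makes at most $3\cdot2^s$ calls. Hence the first $s$ stages make fewer than $6\cdot2^s$ calls.

As in [15], we use the zero matrix where the Hessian is unavailable. Let $G(x)=\nabla^2f(x)$ if the Hessian exists, and $G(x)=0$ otherwise.

**Global Regularized Newton Method**

**Initialization:** Call the oracle at $x^0$. Set $k:=0$ and $\theta:=1/2$.

**step 1:** Compute $\hat x:=x^k-\big(G(x^k)+\|g(x^k)\|I\big)^{-1}g(x^k)$ and call the oracle at $\hat x$.

**step 2:** If $\|g(\hat x)\|\le\theta$, call the iteration *successful*, set $\theta:=\theta^{3/2}$, and go to step 4.

**step 3:** Advance the auxiliary process by one oracle call.

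**step 4:** Let $x^{k+1}$ be the record point. Set $k:=k+1$ and go to step 1.

If the method stops at an optimal point, we continue the sequence by that point.

**Theorem 3.** *Let $f:\mathbf R^n\to\mathbf R$ be convex with a nonempty bounded optimal set, and let $x^0$ be arbitrary. The method makes at most two oracle calls per iteration and has the following properties.*

1. *$f(x^k)-f^*=O\big(e^{-k/(100n^2)}\big)$ and $\operatorname{dist}(x^k,X^*)\to0$.*

2. *For every $m\ge1$, if $f\in\mathcal M(m,p(m))$, then $f(x^k)-f^*=O(e^{-mk/24})$. In particular, if $f$ is locally a finite maximum of $C^\infty$ functions near $X^*$, then*
$$\lim_{k\to\infty}\big(f(x^k)-f^*\big)^{1/k}=0,\tag{14}$$
*so accuracy $\epsilon$ in value is reached in $o(\ln\epsilon^{-1})$ oracle calls.*

3. *If (2) holds on a ball around a minimizer $x^*$, then from some iteration on the method either has stopped or is the rnm (1), with one oracle call per iteration. Moreover, $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ for all large $k$.*

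[Proof]: We may assume that the method never stops. Fix $x^*\in X^*$.

All $x^k$ lie in the bounded set $\{f\le f(x^0)\}$. Since $G\succeq0$, step 1 gives $\|\hat x-x^k\|\le1$. At the $j$-th successful iteration, therefore,

$$f(\hat x)-f^*\le\|g(\hat x)\|\,\|\hat x-x^*\|\le C\,2^{-(3/2)^{j-1}}.$$

If at least half of the first $k$ iterations are successful, this is smaller for large $k$ than the bounds claimed in parts 1 and 2. Otherwise the auxiliary process has made at least $k/2$ calls. It has then completed the stage $s$ determined by

$$12\cdot2^s\le k<24\cdot2^s.\tag{15}$$

It remains to estimate the record at the end of stage $s$.

1. For large $s$, the ball $S(x^0,s)$ contains $\Omega=\{f<f^*+1\}$. Let $t=\min\{1,\bar f-f^*\}$ at the end of part (a), and suppose $t>0$. Every cut in part (a) keeps the set $\{f<f^*+t\}$, which contains $x^*+t(\Omega-x^*)$. By (7),

$$t^n\operatorname{vol}\Omega\le s^n\operatorname{vol}S(0,1)\,e^{-2^s/(4n)}.$$

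Thus $\bar f-f^*\le Cs\,e^{-2^s/(4n^2)}$ for large $s$. With (15), this gives the first assertion. The second follows from the compactness of the level sets.

2. Fix $m$ with $f\in\mathcal M(m,p(m))$. For all large $s$, stage $s$ includes the run $\mathcal R(m,m2^s,s)$. By (10), this run needs at most

$$\frac{2^s}{2m^2}+C(1+\ln s)\le\frac{2^s}{m^2}$$

calls, so it is not abandoned. For large $s$ we also have $m2^s\ge b_0$ and $x^*\in S(x^0,s)$. By the estimate in part 1, the run starts with $\bar f\le f^*+\delta$. Theorem 2 and (15) now give

$$f(x^k)-f^*\le Ce^{-m2^s}\le Ce^{-mk/24}.$$

If $f$ is locally a finite maximum of $C^\infty$ functions near $X^*$, compactness gives $f\in\mathcal M(K,\infty)$ for some $K$. The last estimate then holds for every $m\ge K$, with a constant depending on $m$. This proves (14).

3. Under (2) the minimizer is unique, and $x^k\to x^*$ by part 1. For $x$ near $x^*$, let $H=\nabla^2f(x)+\|\nabla f(x)\|I$. The step (1) satisfies

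$$\hat x-x^*=H^{-1}\big[\nabla^2f(x)(x-x^*)-\nabla f(x)+\|\nabla f(x)\|(x-x^*)\big].$$

Hence

$$\|\hat x-x^*\|\le\mu^{-1}(L/2+M)\|x-x^*\|^2.\tag{16}$$

Near $x^*$ we have $\frac\mu2\|z-x^*\|^2\le f(z)-f^*\le\frac M2\|z-x^*\|^2$. Since $f(x^{k+1})\le f(\hat x)$, it follows for large $k$ that

$$\|x^{k+1}-x^*\|\le\sqrt{M/\mu}\,\|\hat x-x^*\|\le C\|x^k-x^*\|^2.$$

Therefore $\|g(\hat x)\|\le Cr^{2^{k-k_0}}$ at every iteration $k\ge k_0$, for some $k_0$ and $r<1$. The threshold at iteration $k$ is at least $2^{-(3/2)^k}$, so all sufficiently late iterations are successful. Finally, (16) gives $f(\hat x)<f(x^k)$ for large $k$, and then $x^{k+1}=\hat x$. □

**Example 1.** For $f(x)=x^4$, the rnm (1) gives
$$\hat x=x\Big(1-\frac1{3+|x|}\Big).$$
It converges only linearly, with asymptotic ratio $2/3$. Thus (14) fails for the rnm alone, even on a polynomial.

**Example 2.** Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=e^{-1/t^2}$. Let $\ell_1,\ell_2,\ell_3$ be affine functions on $\mathbf R^3$ with independent linear parts, and put

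$$f(x)=|\ell_1(x)|+\ell_2(x)^4+\varphi(\ell_3(x)).$$

This function has a kink at its minimizer $x^*$. It satisfies no inequality $f(x)-f^*\ge c\|x-x^*\|^q$ near $x^*$, for any $c,q>0$. Nevertheless $f\in\mathcal M(2,\infty)$, so (14) holds.

## 5. Lower bounds.

We now consider any method, deterministic or randomized, that chooses query points $z^1,z^2,\dots$. At each point the method may receive the entire germ of $f$, and in particular all existing derivatives. Put

$$e_k=\min_{i\le k}f(z^i)-f^*.$$

**Theorem 4.** *For every such method and every $n\ge1$, the following hold.*

1. *Let $\epsilon_k>0$ and $\epsilon_k^{1/k}\to0$. There is a convex $f\in C^\infty(\mathbf R^n)$ with a unique minimizer such that, with probability one, $e_k\ge\epsilon_k$ for all large $k$.*

2. *Let $1\le p<\infty$. There is a convex $f\in C^p(\mathbf R^n)$ with a unique minimizer such that, with probability one, $e_k\ge e^{-cpk}$ for all large $k$. Here $c$ is an absolute constant.*

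*In both cases, with probability one, $\|z^k-x^*\|\ge8^{-3k-1}$ for all large $k$.*

[Proof]: *A template.* Choose an even $C^\infty$ function $Q$ that is constant on $[-\frac12,\frac12]$, has $Q''>0$ outside this interval, and equals $t^2$ for $|t|\ge0.9$. To obtain it, integrate twice a smooth even function that vanishes on $[-\frac12,\frac12]$, is positive elsewhere, equals $2$ for $|t|\ge0.9$, and has integral $1.8$ over $[0,0.9]$. Note that $Q(0)\le0.81$.

For $\sigma=\pm1$, choose $\chi_\sigma\in C^\infty$ supported in $[-0.9,0.9]$ and equal to $(t-\sigma/4)^2$ on $[-0.6,0.6]$. Since $Q''$ is bounded away from zero for $|t|\ge0.6$, there is $\eta_0\in(0,1]$ such that $Q+\eta\chi_\sigma$ is convex for $0\le\eta\le\eta_0$. Put $\beta=\eta_0/64$.

*A family of functions.* Take signs $\sigma_1,\sigma_2,\dots$ and positive weights with $w_{j+1}\le\beta w_j$. Define

$$v_0=0,\qquad v_{j+1}=v_j+\sigma_{j+1}8^{-j}/4,\qquad t_j(x)=8^j(x-v_j),\qquad I_j=\{|t_j|\le1\}.$$

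The two possible intervals $I_{j+1}$ are disjoint and lie in $\{|t_j|\le3/8\}$. Let $\phi_0(x)=w_0x^2$ and

$$\phi_{j+1}=\phi_j+w_j\big(Q(t_j)-t_j^2\big)+64\,w_{j+1}\chi_{\sigma_{j+1}}(t_j).\tag{17}$$

The correction in (17) is supported in the interior of $I_j$. By induction, $\phi_j$ is convex and

$$\phi_j=\alpha_j+w_jt_j^2\ \text{ on }I_j,\qquad\alpha_0=0,\qquad\alpha_{j+1}=\alpha_j+Q(0)w_j.$$

Indeed, on $I_j$ we have $\phi_{j+1}=\alpha_j+w_j(Q+\eta\chi_{\sigma_{j+1}})(t_j)$ with $\eta=64w_{j+1}/w_j\le\eta_0$. On $I_{j+1}$ we have $t_j-\sigma_{j+1}/4=t_{j+1}/8$.

The $C^p$ norm of the correction in (17) is at most $C_pw_j8^{pj}$. Hence $\phi=\lim\phi_j$ is convex, and

$$\phi\in C^p\quad\text{if}\quad\sum_jw_j8^{pj}<\infty.\tag{18}$$

Outside the interior of $I_j$ we have $\phi=\phi_j$. In particular, $\phi=\alpha_j+w_j$ at both endpoints of $I_j$, and by convexity $\phi\ge\alpha_j+w_j$ outside $I_j$. On the other hand,

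$$\min\phi\le\alpha_{j+1}+w_{j+1}\le\alpha_j+0.9w_j.$$

Therefore

$$\phi(x)-\min\phi\ge w_j/10\qquad\text{for }x\notin I_j.\tag{19}$$

The unique minimizer of $\phi$ is the common point of the intervals $I_j$. Put $f(x)=\phi(x_1)+x_2^2+\dots+x_n^2$.

*Progress of the method.* Choose the signs independently and uniformly, and condition on the random choices of the method. Let $J_k$ be the least $j$ such that the first coordinates of $z^1,\dots,z^k$ all lie outside $I_j$, with $J_0=0$.

The germ of $\phi$ at a point outside $I_j$ depends only on $\sigma_1,\dots,\sigma_j$. These signs therefore determine the event $\{J_k=j\}$ and, on this event, the next query. Given them, the $2^l$ possible intervals $I_{j+l}$ are disjoint and equally likely. So the conditional probability that $J_{k+1}-J_k>l$ is at most $2^{-l}$. It follows that

$$\mathbf E\,(5/4)^{J_k}\le\Big(\sum_{l\ge1}2^{-l}(5/4)^l\Big)^k=(5/3)^k.$$

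Since $5/3<(5/4)^3$, Markov's inequality and the Borel–Cantelli lemma give $J_k\le3k$ for all large $k$, almost surely. By Fubini's theorem, there is a fixed sequence of signs for which this holds almost surely with respect to the method's own randomness. For these signs, (19) and $I_{3k+1}\subset\{|t_{3k}|\le3/8\}$ give, for all large $k$,

$$e_k\ge w_{3k}/10,\qquad\|z^k-x^*\|\ge\tfrac58\,8^{-3k}.\tag{20}$$

*Choice of the weights.* For part 1, take

$$w_j=10\sup\{\epsilon_k\beta^{\,j-3k}:k\ge1,\ 3k\ge j\}.$$

Then $w_{j+1}\le\beta w_j$ and $w_{3k}\ge10\epsilon_k$. For every $0<\vartheta<\beta$ we have $\epsilon_k=O(\vartheta^{3k})$, and hence $w_j=O(\vartheta^j)$. Thus (18) holds for all $p$, and (20) gives the claim.

For part 2, take $w_j=10\vartheta^j$ with $\vartheta=\min\{\beta,8^{-p-1}\}$. Then (18) holds, and $e_k\ge\vartheta^{3k}\ge e^{-cpk}$ for an absolute constant $c$. □

## 6. Concluding remarks.

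Theorems 3 and 4 determine what can be guaranteed once strong convexity is dropped and no growth condition takes its place. On $C^\infty$ convex functions with bounded optimal set, the values can be made to converge superlinearly, but at no prescribed superlinear rate. Superlinear convergence of the points cannot be guaranteed at all. In the smooth case the gradients inherit (14), because $\|\nabla f(x)\|^2\le C(f(x)-f^*)$ near $X^*$.

For finite $p$ our bounds do not match. Since $p(m)$ is a polynomial, for large $p$ Theorem 3 gives the rate $O(\exp(-c_np^{\gamma_n}k))$ on $C^p$ functions, with $c_n,\gamma_n>0$ depending only on $n$. Theorem 4 limits the exponent to order $pk$. We do not know the correct dependence on $p$.

The class $\mathcal M(m,\infty)$ does not contain all convex piecewise smooth functions. For example, $\max\{x,0\}^2$ is excluded. The proof uses the representation (3) to make each fit an approximate lower bound for $f$.

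Finally, the fit (4) involves a search over subsets, and the ball step minimizes a maximum of polynomials that need not be convex. Neither operation calls the oracle beyond the samples already counted, but both are expensive. Whether (14) can be achieved with moderate arithmetic work per call remains open.
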